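# Exact Maximin Share Allocations in Smoothed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximin share (MMS) allocations of indivisible goods can fail to exist. They are known to exist with high probability when each agent draws all her values from a single distribution, but in that model no good is systematically better than another. We remove this restriction. Suppose that $n$ agents have additive valuations over $m$ goods, and that the $nm$ values are independent random variables in $[0,1]$. Each value may have its own distribution, provided its variance is at least $\sigma^2$, where $\sigma\ge(\log m)^{-1/300}$. For large $m$ and every $n$, we prove that with probability at least $1-m^{-2}$ an *exact* MMS allocation exists and can be found in time $m^{\mathrm{poly}(1/\sigma)}$. Thus independent uniform additive noise of any fixed width makes a large worst-case instance with values in $[0,1]$ solvable exactly in polynomial time, with high probability. We also give two limits. Standard deviation of order $1/\log m$ does not suffice. Neither does relative noise: some instances have no MMS allocation, with high probability, even after each value is independently multiplied by $1$ or $1-10^{-6}$.

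## 1 Introduction

The maximin share of an agent, introduced by Budish (2011), is the value she can secure by dividing the goods into $n$ bundles and keeping the worst one. It is a standard benchmark for dividing indivisible goods. An allocation giving everyone her share need not exist, even for additive valuations (Procaccia and Wang, 2014). Deciding whether one exists is $\Delta_2^P$-complete (Gupta and Seetharaman, 2026). Most research has therefore concerned approximations.

In experiments, however, exact MMS allocations were always found (Bouveret and Lemaître, 2016). Amanatidis, Markakis, Nikzad and Saberi (2017) proposed a probabilistic explanation. They showed that a variant of round-robin succeeds with high probability when all values are uniform in $[0,1]$. Kurokawa, Procaccia and Wang (2016) proved existence when each agent draws all her values from her own distribution on $[0,1]$, with variance bounded below.

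In both models the rankings of the goods are essentially independent random permutations, so the agents hardly compete. The models exclude even the situation where everyone agrees that some goods are better than others. We ask whether the explanation survives when an adversary chooses the instance and the randomness is only a small perturbation, as in smoothed analysis (Spielman and Teng, 2004).

**Contribution:** We show that it does. For bounded values, independence and a lower bound on the variance suffice.

**Theorem 1.1.** *There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$, all $n$, and all $\sigma\ge(\log m)^{-1/300}$. Let the valuations be additive, and let the values $v_{ij}$ be independent random variables in $[0,1]$, each of variance at least $\sigma^2$. With probability at least $1-m^{-2}$, an MMS allocation exists, and a deterministic algorithm that sees only $\sigma$ and the realized values finds one in time $m^{O(\sigma^{-11})}$.*

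For example, take any values in $[0,1]$ and add independent noise uniform on $[0,\rho]$, where $\rho\le1$. After dividing by $2$, the theorem applies with $\sigma^2=\rho^2/48$. The running time is polynomial for each fixed $\rho$, and existence holds even if $\rho$ tends slowly to zero. The algorithm never computes the shares. The result is asymptotic, and our $m_0$ is very large.

The proof has three parts. In Section 3 we strengthen the reduction to *fully correlated* instances, in which all agents have the same ranking. Wherever the true rankings disagree, an agent can pick later than the reduction prescribes and lose nothing. This settles the case of many goods per agent. When $m=O(n)$, the rankings may agree exactly at some positions, and there we can afford no error at all. Section 4 gives a rounding theorem that makes no error at such positions. Section 5 computes the input to this theorem.

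Section 6 gives the two limits. The exponent $1/300$ cannot be raised above $1$, so the amount of noise needed is $(\log m)^{-\Theta(1)}$. Also, the scale-free analogue of Theorem 1.1 is false: non-existence can survive relative noise of constant size. This happens even though the worst-case relative shortfall tends to zero as $n$ grows.

**Related Work:** For arbitrary additive instances, the polynomial-time $(2/3-\varepsilon)$-approximation of Amanatidis et al. has been improved to $7/9$ (Huang and Zhou, 2025). Feige and Grinberg (2026b) and Lin et al. (2026) proved that the best ratio tends to $1$ as $n$ grows. The gap is at least $\Omega(1/\log n)$ (Feige and Grinberg, 2026c, improving on Ezra and Garbuz, 2026a). Exact allocations are known for restricted values, such as $\{0,1,2\}$ (Amanatidis et al., 2017), two values per agent (Zhang, 2026), and bounded integers with bounded bundles and many agents (Feige and Grinberg, 2026b).

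Proportionality and envy-freeness have also been studied for values that are identically distributed across goods (e.g., Suksompong, 2016; Bai and Gölz, 2022). The model closest to ours is that of Bai, Feige, Gölz and Procaccia (2022). They obtain envy-free allocations in smoothed instances with sufficiently many goods per agent. Theorem 3.4 below is in the same spirit. Our main work concerns the remaining range, where proportional allocations need not exist.

We use several earlier ideas. The reduction to a common ranking is due to Bouveret and Lemaître (2016). Requests for prefixes of that ranking appear in Ezra and Garbuz (2026b) and Feige and Grinberg (2026a). Feige and Grinberg (2026b) and Lin et al. (2026) exchange bundles of a reference agent for those of other agents while preserving counts in a few intervals. They serve the leftover agents by averaging. Section 4 follows this broad plan, and it pools the agents' breakpoints as Feige and Grinberg do. Their approximation schemes round values down, which we cannot do. We work instead with slack in the ranks, which vanishes near the breakpoints. The dynamic program of Section 5 is the method of Jansen and Rohwedder (2023).

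## 2 Definitions and Notation

The agents are $[n]$ and the goods are $M=[m]$. Agent $i$ has value $v_i(S)=\sum_{j\in S}v_{ij}$ for $S\subseteq M$.

**Definition 2.1.** The *maximin share* $\mu_i$ is the maximum of $\min_k v_i(S_k)$ over all partitions $(S_1,\dots,S_n)$ of $M$. An *MMS allocation* is a partition with $v_i(S_i)\ge\mu_i$ for all $i$.

Clearly $\mu_i\le v_i(M)/n$. We assume $2\le n\le m$, since the other cases are trivial. It suffices to allocate a subset of the goods. Logarithms are natural, $m$ is sufficiently large, and arithmetic operations on values have unit cost. We put $\eta=\sigma^2/128$.

**Example 1.** Let $m=2n$. Suppose that $n/2$ goods have all their values in $[0.89,0.91]$ and the rest in $[0.29,0.31]$. Every share is at least $0.87$, but round-robin gives half the agents at most $0.62$. If instead $m=5n/2$ and all values lie in $[0.9,1]$, then no proportional allocation exists. With independent uniform values in these intervals, Theorem 1.1 covers both cases.

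Each agent ranks the goods by decreasing value, breaking ties by index. Let $w_i(t)$ be the value of her $t$-th good, and let $T_i(t)$ be the set of her first $t$ goods. Define the *disagreements*
$$D_{ik}(t)=|T_i(t)\setminus T_k(t)|=D_{ki}(t),\qquad D_i(t)=\min_{k\ne i}D_{ik}(t).$$
Both are at most $\min\{t,m-t\}$. Since each agent's sets are nested,
$$|T_i(t)\,\triangle\,T_k(s)|\ge\max\{D_{ik}(t),D_{ik}(s)\}.\tag{1}$$

**Definition 2.2.** A *slot* is a multiset of positions in $[m]$, called its *entries*. A *schedule* consists of a slot $P_i$ for each agent $i$, such that for every $p$ at most $p$ entries in total lie in $[p]$.

An entry $p$ can be read as the right to pick a good by time $p$. For a function $e$ on $[m]$, we write $e(P)$ for its sum over the entries of $P$, with multiplicity.

## 3 Warmup: Disagreeing Rankings and the Case of Many Goods

The usual reduction values an entry $p$ at $w_i(p)$. The next lemma describes the only obstacle to promising more.

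**Lemma 3.1.** *In a schedule, label each entry $p$ with a rank $t\le p$. Then one of the following holds.*

*(i) The entries can be given distinct goods in polynomial time, so that an entry of $P_i$ with label $t$ receives a good of $T_i(t)$.*

*(ii) There are agents $i\ne k$, an entry $p$ of $P_i$ with label $t<p$, and either an entry $p'\le p$ of $P_k$ with label $s$, or $p'=s=0$, such that*
$$t<p'+z\qquad\text{and}\qquad\max\{D_{ik}(t),D_{ik}(s)\}<2(p'+z)-t-s.$$
*Here $z$ is the number of entries of $P_i$ in $(p',p]$.*

*Proof.* If there is no matching as in (i), Hall's theorem gives $r$ entries whose permitted goods form a set $S$ with $|S|<r$. Let $p$ be the largest of these entries, with owner $i$ and label $t$. Then $t\le|S|<r\le p$. Let $p'$ be the largest of them with another owner $k$, and let $s$ be its label. If there is none, take $p'=s=0$ and any $k\ne i$. Then $r\le p'+z$. Both $T_i(t)$ and $T_k(s)$ lie in $S$, so their symmetric difference has size at most $2|S|-t-s$. Now apply (1). ∎

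Define the *bonus* $\beta_i(t)$ to be $D_i(t)/4$ if $D_i(t)\ge\log m$, and $0$ otherwise. The *effective value* of position $p$ is
$$e_i(p)=\max\{w_i(t):t\in[m],\ t+\beta_i(t)\ge p\}.\tag{2}$$
This function is nonincreasing, and the maximum is attained at some $t\le p$.

**Corollary 3.2.** *Let $q\le(\log m)/4$. Suppose that each slot of a schedule has at most $q+\ell/2$ entries among any $\ell$ consecutive positions. Then in polynomial time we can give every agent $i$ goods worth at least $e_i(P_i)$.*

*Proof.* Label each entry with a rank $t\le p$ attaining (2). Suppose that (ii) holds, and put $b=\max\{\beta_i(t),\beta_k(s)\}$. Since $z\le q+(p-p')/2$,
$$\max\{D_{ik}(t),D_{ik}(s)\}<2q+(p-t)+(p'-s)\le2q+2b.\tag{3}$$
As $p>t$, we have $b>0$, and hence $b\ge q$. But the left side of (3) is at least $4b$, a contradiction. ∎

We now show that noise produces disagreement. Let $J\subseteq[0,1]$ be an interval of length at most $\sigma$ with midpoint $x$. Then $\sigma^2\le\mathbb E(v_{ij}-x)^2\le\sigma^2/4+\Pr(v_{ij}\notin J)$, so
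$$\Pr(v_{ij}\notin J)\ge3\sigma^2/4.\tag{4}$$
Also, a sum $X$ of independent indicators has $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Therefore
$$\Pr(X\le\mathbb EX/2-a)\le\exp(-a).\tag{5}$$

**Lemma 3.3.** *Under the assumptions of Theorem 1.1, with probability at least $1-2m^{-3}$ every agent $i$ satisfies the following.*

*(R1) If $0\le s<t\le m$ and $w_i(s+1)-w_i(t)\le\sigma$, then $D_i(s)+D_i(t)\ge16\eta(t-s)-6\log m$.*

*(R2) $e_i([m])\ge v_i(M)+\eta m$.*

*Proof.* Fix $i$ and condition on the values of all other agents.

(R1) We may assume $t-s>2$. Fix $s,t$ and agents $k,k'\ne i$, and put $S=T_k(s)$ and $S'=T_{k'}(t)$. Fix goods $j_1\ne j_2$. Condition on their values for $i$, and suppose that $j_1$ precedes $j_2$ and that the values differ by at most $\sigma$. Call any other good *high*, *middle* or *low* according to whether $i$ ranks it before, between or after these two. For each such good let
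$$Y_j=\bigl|\mathbf 1[j\text{ high}]-\mathbf 1[j\in S]\bigr|+\bigl|\mathbf 1[j\text{ not low}]-\mathbf 1[j\in S']\bigr|-\tfrac{\sigma^2}{4}\mathbf 1[j\text{ middle}].$$
These variables are independent. If $j\notin S'\setminus S$, then $Y_j\ge0$. Otherwise $Y_j=-\sigma^2/4$ when $j$ is middle, and $Y_j=1$ when it is not. In that case (4) gives $\mathbb E\exp(-Y_j)\le\exp(\sigma^2/4-3\sigma^2/8)\le1$. Hence $\sum_jY_j\ge-10\log m$ except with probability $m^{-10}$.

Take a union bound over the at most $m^7$ choices of $i,k,k',s,t,j_1,j_2$. When $j_1$ and $j_2$ have ranks $s+1$ and $t$, we obtain
$$2D_{ik}(s)+2D_{ik'}(t)-32\eta(t-s-2)\ge-10\log m.$$
This implies (R1).

(R2) For $x\in(0,1]$, let $t_x$ be the number of goods with $v_{ij}\ge x$. Let $V(x)=\sum_j\Pr(v_{ij}\ge x)\Pr(v_{ij}<x)$. With $v'_{ij}$ an independent copy of $v_{ij}$,
$$\int_0^1V(x)\,dx=\tfrac12\sum_j\mathbb E|v_{ij}-v'_{ij}|\ge\sum_j\operatorname{Var}(v_{ij})\ge\sigma^2m.$$
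For a fixed set $S$, the size of $T_i(t_x)\triangle S$ is a sum of independent indicators with mean at least $V(x)$. Apply (5) to all the sets $T_k(s)$ with $k\ne i$. For each $x$, we get $2D_i(t_x)\ge V(x)/2-10\log m$ except with probability $2m^{-8}$.

By Fubini's theorem and Markov's inequality, the set of $x$ where this fails has measure at most $1/m$, except with probability $2m^{-7}$. For all other $x$ we have $\lfloor\beta_i(t_x)\rfloor\ge V(x)/16-2\log m$. The first $t_x+\lfloor\beta_i(t_x)\rfloor\le m$ positions have effective value at least $x$. Integrating over $x$ gives
$$e_i([m])\ge v_i(M)+(\sigma^2m-1)/16-2\log m\ge v_i(M)+\eta m.$$
A union bound over $i$ finishes the proof. ∎

**Theorem 3.4.** *If $m\ge n/\eta$ and (R2) holds for all agents, then in polynomial time we can give each agent $i$ value at least $v_i(M)/n$.*

*Proof.* Let $P_i=\{i,i+n,i+2n,\dots\}\cap[m]$. By monotonicity and (R2), $e_i(P_i)\ge e_i([m])/n-1\ge v_i(M)/n$. Apply Corollary 3.2 with $q=1$. ∎

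## 4 A Rounding Theorem for Fully Correlated Instances

This section is deterministic. Let $n$ be sufficiently large, let $H$ be an integer with $2\le H\le(\log n)^{1/55}$, and let $n\le m\le Hn$. Each agent $i$ has the following data.

- A nonincreasing function $e_i:[m]\to[0,1]$ and a target $\tau_i\ge0$. She *accepts* a slot $P$ if $e_i(P)\ge\tau_i$.
- A set $Z_i\subseteq\{0,\dots,m\}$ of at most $H$ *cliffs*, including $0$ and $m$. We write $d_i(t)$ for the distance from $t$ to $Z_i$.
- A *plan* $\mathcal B_i$, which is a partition of $[m]$ into $n$ possibly empty bundles.

A bundle is *long* if it has more than $H$ positions, and *short* otherwise. Put $r_i(t)=\lfloor d_i(t)/H\rfloor$ if $d_i(t)\ge\log^2n$, and $r_i(t)=0$ otherwise.

**Theorem 4.1.** *Assume the following.*

*(a) The long bundles of each plan contain at most $\log n$ positions in total.*

*(b) $e_i([m])\ge n\tau_i+m/H$ for all $i$.*

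*(c) $\sum_{t\in B}e_i(t+r_i(t))\ge\tau_i$ for all $i$ and all $B\in\mathcal B_i$.*

*(d) We are given disjoint sets of agents, called committees, that cover at least $n/4$ agents. Each committee $G$ has $|G|\ge\exp(q_G(\log n)^{0.3})$, where $q_G$ is the largest bundle size in its members' plans.*

*Then in polynomial time we can find a schedule in which every agent accepts her slot. Moreover, for some committee $G$, all slots have at most $\max\{H,q_G\}$ entries, and all entries above $m-3\log^2n$ belong to members of $G$.*

**Algorithm Outline:** The average of the plans is a fractional schedule. Far from the cliffs, condition (c) lets us delay entries, and this absorbs rounding errors. Near cliffs shared by many agents, we use the plan of a single agent, the *template*. We pass gradually from her plan to the average, round, and restore the exact number of entries in each of a few segments. Finally we match agents to slots.

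*Proof.* Set
$$\varepsilon=\frac1{100H},\qquad\gamma=\frac1{3H^2},\qquad h=12000H^2,\qquad A=\lceil(\log n)^{10H}\rceil.$$

**Step 1: segments and delays.** Sort the cliffs of all agents, with multiplicity. Select every $\lceil n/4\rceil$-th one, together with $0$ and $m$. These points cut $[m]$ into $K\le5H$ *segments* $(a,b]$. Each segment has fewer than $n/4$ cliffs strictly between its ends.

The *depth* of $t\in(a,b]$ is $\delta(t)=\min\{t-a,b+1-t\}$. This function is $1$-Lipschitz, and at most $2Ky$ positions have depth at most $y$. The depth of a bundle or slot is the least depth of its elements, or $\infty$ if it is empty. Agent $i$ is *free* at $t$ if $d_i(t)\ge\delta(t)/2$. When $\delta(t)\ge2$, fewer than $n/4$ agents are not free at $t$.

If $\delta(t)<2\log^2n$, let $\pi_i(t)=t$. Otherwise let $u$ be the largest power of two not exceeding $\varepsilon\delta(t)$, and define $\pi_i(t)$ as follows.

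- If $i$ is free at $t$, it is the least multiple of $u$ that is at least $t+20\varepsilon\delta(t)$.
- If not, it is the greatest multiple of $u$ that is at most $t$.

In all cases $t-\varepsilon\delta(t)<\pi_i(t)<t+21\varepsilon\delta(t)$. So $\pi_i(t)$ lies in the segment of $t$ and has depth greater than $\delta(t)/2$. Also $\pi_i(t)\le t+r_i(t)$. By (c), agent $i$ accepts the slot $\pi_i(B)$ for every $B\in\mathcal B_i$.

Let $\Gamma$ be the set of all values $\pi_i(t)$ with $\delta(t)\ge2\log^2n$. Each $u$ contributes $O(K/\varepsilon)$ values, so $|\Gamma|+1\le\log^2n$. A *grid slot* is a slot with at most $H$ entries, all in $\Gamma$. There are at most $N_1=(\log n)^{2H}$ grid slots.

**Claim 4.2.** *For any agents $i$ and $k$, agent $i$ accepts $\pi_k(B)$ for at least $\gamma n$ bundles $B\in\mathcal B_k$.*

*Proof.* No position is delayed by more than $21\varepsilon m$. Hence
$$\sum_te_i(\pi_k(t))\ge e_i([m])-21\varepsilon m\ge n\tau_i+n/(2H).$$
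If $i$ accepts $x$ of the slots, then by (a) this sum is at most $n\tau_i+xH+\log n$. So $x\ge\gamma n$. ⊡

Let $I$ be the set of agents $i$ such that every grid slot accepted by $i$ is accepted by at least $\sqrt n$ agents. Then $|I|\ge n-N_1\sqrt n=n-n^{1/2+o(1)}$.

**Step 2: types.** The *type* of a bundle or slot is the vector $(1,x_1,\dots,x_K)$, where $x_\ell$ counts its elements in the $\ell$-th segment. The maps $\pi_i$ preserve types. The types in any plan sum to the same vector $\mathbf b$, consisting of $n$ and the segment lengths. Short bundles have at most $N_0=(\log n)^H$ different types, which we call *short types*.

**Claim 4.3.** *A strictly increasing chain of lattices generated by short types has length $O(H^2\log H)$. If $\rho$ lies in the lattice generated by a set $F$ of short types, then $\rho$ is a signed sum of at most $A\max\{1,\|\rho\|_\infty\}$ members of $F$, with repetitions allowed.*

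*Proof.* Each such lattice has rank at most $K+1$ and covolume between $1$ and $(H+1)^{K+1}$. A strict increase either raises the rank or at least halves the covolume. This proves the first statement.

For the second, take a maximal linearly independent set $F_0\subseteq F$ and a nonsingular maximal square submatrix of it. Let $\Delta$ be the absolute value of its determinant, so $\Delta\le((K+1)H)^{K+1}\le N_0$. By Cramer's rule, $\Delta f$ is an integer combination of $F_0$ for every $f\in F$. We may therefore represent $\rho$ with all coefficients outside $F_0$ in $[0,\Delta)$. By Cramer's rule again, each remaining coefficient has absolute value at most $N_0(\|\rho\|_\infty+HN_0^2)$. Summing gives the bound. ⊡

The *frequency* of a short type is the average, over $i\in I$, of the number of bundles of that type in $\mathcal B_i$. Call $i\in I$ *typical* if no short type occurs in her plan more than $10N_0$ times its frequency. By Markov's inequality, at least $0.9|I|\ge7n/8$ agents are typical. So some committee $G$ has at least $|G|/2$ typical members.

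**Step 3: the template and the scale.** Let $J=O(H^2\log H)$ exceed the chain bound of Claim 4.3 by more than $H$. Put $R_j=A^{(h+4)j}$ and $R^*=R_{J+1}$. Then
$$\log R^*=O(H^5(\log\log n)^2)\le(\log n)^{0.1}.$$
Let $\Gamma^*$ consist of $\Gamma$ and all positions of depth at most $R^*$. There are at most $(R^*)^{2q_G}$ slots with at most $q_G$ entries, all from $\Gamma^*$. Call such a slot *unpopular* if fewer than $R^*$ members of $G$ accept it. At most $(R^*)^{2q_G+1}<|G|/2$ members accept an unpopular slot. Choose a typical member who accepts none. She is the *template*.

Let $\mathcal L_j$ be the lattice generated by the short types of frequency at least $R_j$. By the choice of $J$, there is $j\in[J]$ such that $\mathcal L_j=\mathcal L_{j+1}$ and no positive cliff of the template has depth in $[R_j,R_{j+1})$. The template is then free at every position of depth in $[2R_j,R_{j+1}/2]$. Define
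$$W_s=R_jA^s\quad(s\in[h]),\qquad W=W_1,\qquad U=A^2W_h.$$
Note that $R_{j+1}=A^2U$.

Call a bundle *exceptional* if it is long or its type has frequency below $R_j$. In the template's plan, both the number and the total size of the exceptional bundles are at most $\log n+10HN_0^2R_j\le\varepsilon W/16$. The same bound holds on average over $I$.

**Step 4: a fractional mixture.** Let $\varphi(B)=1$ for exceptional $B$. For other bundles, let $\varphi(B)$ be the fraction of $s\in[h]$ with $\delta(B)\le W_s$. We form two weighted families.

- The *template family* contains each bundle $B$ of the template, with weight $\varphi(B)$.
- The *pool* contains each $B\in\mathcal B_i$ for each $i\in I$, with weight $(1-\varphi(B))/|I|$.

Let $\omega(t)\le2$ be the total weight of the bundles containing $t$. In the template's plan, and on average over $I$, the number and the total size of the bundles with $\varphi>0$ are at most
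$$U_0=2KHW_h+\varepsilon W/16\le AW_h/4.$$

**Claim 4.4.** *For $y\ge W/2$, we have $\sum_{t:\,\delta(t)\le y}|\omega(t)-1|\le\varepsilon y/2$.*

*Proof.* Let $\psi(t)$ be the fraction of $s\in[h]$ with $\delta(t)\le W_s$. In a given plan, let $B(t)$ be the bundle containing $t$. Call $\varphi(B(t))-\psi(t)\ge0$ the *excess* at $t$. Then $\omega(t)-1$ equals the template's excess minus the average excess over $I$.

If $B(t)$ is not exceptional, the excess is $1/h$ times the number of $s$ with $\delta(B(t))\le W_s<\delta(t)$. For $\delta(t)\le y$, only indices with $W_s<y$ count. The largest such index is counted for at most $2Ky$ positions. Each smaller index $s$ is counted for at most $2KHW_s$ positions, and these bounds sum to at most $Ky$. Adding the exceptional bundles, the sum in the claim is at most $2(3Ky/h+\varepsilon W/16)\le\varepsilon y/2$. ⊡

**Step 5: rounding and repair.** Replace each pool bundle $B\in\mathcal B_i$ by the slot $\pi_i(B)$. Do the same in the template family, except that positions of depth below $W/4$ stay fixed. Write $\hat\pi$ for this modified map.

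Keep the slot of each template bundle of weight $1$. Every other bundle of positive weight is non-exceptional and has depth above $W$, so it yields a grid slot. Separately in the two families, add up the weights of equal grid slots of this kind, and round each total down. This gives integer multiplicities and loses weight at most $2N_1$.

Let $\rho$ be $\mathbf b$ minus the sum of the types of all these slots. Subtracting the template bundles of weight $1$ from $\mathbf b$ leaves the sum of the types of her other bundles. These types lie in $\mathcal L_j$, as do the types of the rounded slots. Thus $\rho\in\mathcal L_j=\mathcal L_{j+1}$. Moreover, $\|\rho\|_\infty\le2U_0+2N_1H\le AW_h$, since the pool with weights $1/|I|$ would sum to $\mathbf b$. By Claim 4.3, $\rho$ is a signed sum of at most $U$ types of frequency at least $A^2U$.

Each plan has at most $4KAU$ bundles of depth at most $2AU$. Hence each of these types has at least $A^2U-4KAU-N_1\ge U$ pool slots of depth above $AU$. We *repair* the pool by duplicating or deleting at most $U$ such slots, as the signed sum prescribes. Now there are exactly $n$ slots, and every segment has exactly as many entries as positions.

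**Claim 4.5.** *For every $p$, at most $p$ entries lie in $[p]$.*

*Proof.* Let $p$ lie in the segment $(a,b]$, and put $y=\delta(p)$. For any weighted family of slots, define
$$\Phi=\begin{cases}(\text{weight of entries in }(a,p])-(p-a)&\text{if }y=p-a,\\ (b-p)-(\text{weight of entries in }(p,b])&\text{otherwise.}\end{cases}$$
This quantity involves only positions of depth at most $y$. Since the final segment counts are exact, it suffices to show that $\Phi\le0$ at the end.

Suppose $y\le W/2$. Each position $t$ of depth at most $W$ lies in exactly one bundle of positive weight, a template bundle of weight $1$. It yields the entry $\hat\pi(t)\ge t$, because the template is free at depths in $[W/4,W]$. All other entries have depth above $W/2$. In either case of the definition, $\Phi\le0$.

Now suppose $y>W/2$. Before the positions are moved, $\Phi\le\varepsilon y/2$ by Claim 4.4. A position $t>p$ can move into $(a,p]$ only if $t-p<\varepsilon\delta(t)$, which forces $t-p<2\varepsilon y$. Such moves raise $\Phi$ by at most $4\varepsilon y$.

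Consider the $x\ge16\varepsilon y$ positions in $(p-16\varepsilon y,p]$. Their depths lie in $[0.9y,1.1y]$, so each moves beyond $p$ whenever the owner of its bundle is free there. By Claim 4.4, their total weight is at least $x-\varepsilon y$. Pool bundles whose owners are not free account for at most $x/3$ of this weight. If the template is not free at one of these positions, then $y>R_{j+1}/3$, and her whole family accounts for at most $U_0\le\varepsilon y$. The forward moves therefore lower $\Phi$ by at least $2x/3-2\varepsilon y\ge8\varepsilon y$.

After the moves, $\Phi\le-3\varepsilon y$. Rounding changes it by at most $2N_1H\le\varepsilon y$. The repair changes it only if $y>AU$, and then by at most $HU\le\varepsilon y$. ⊡

**Step 6: matching agents to slots.** There are at most $U_0\le U\le R^*$ template slots. Each is accepted by the template and has at most $q_G$ entries, all in $\Gamma^*$. So each is accepted by at least $R^*$ members of $G$. Assign these slots greedily to distinct members who accept them.

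We check Hall's condition between the pool slots and the remaining agents, which are equal in number. Let $Y$ be a nonempty set of pool slots, with copies counted separately. Let $X$ be the set of all agents who accept a slot in $Y$. By the definition of $I$, we have $|X|\ge\sqrt n$. If $X$ contains all the remaining agents, the condition holds.

Otherwise some agent accepts no slot in $Y$. By Claim 4.2, each plan then has at most $(1-\gamma)n$ bundles that yield slots in $Y$. Only the plans of agents in $X$ have any. Therefore
$$|Y|\le(1-\gamma)\frac n{|I|}|X|+U\le(1-\gamma/2)|X|+U\le|X|-U,$$
where we used $U=n^{o(1)}$. At least $|X|-U$ members of $X$ remain, so Hall's condition holds.

Pool slots have at most $H$ entries and depth above $W/2$. In particular, they have no entry above $m-3\log^2n$. This proves the additional assertions. All enumerations above have polynomial size, and the lattice computations take polynomial time using Hermite normal forms. ∎

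## 5 Exact Allocations for Any Number of Goods

By Theorem 3.4, we may assume $n\le m<n/\eta$. We also assume that (R1) and (R2) hold. Set
$$L=\sqrt{\log m},\quad\lambda=\frac{\log m}\eta,\quad Q=\lceil1/\eta\rceil,\quad k_0=\lceil Q/\sigma\rceil,\quad k_1=8Qk_0,\quad H=k_0+k_1+Q.$$
Then $H=O(\sigma^{-5})\le(\log n)^{1/55}$.

**Algorithm Outline:** We locate each agent's cliffs and spend part of her bonus to reduce the number of distinct values to $O(H^2\log m)$. This lets us compute her plan. Bundles made of many nearly worthless goods need extra care. We remove them using a second bonus, which is valid only within small groups of agents. These groups serve as committees.

### 5.1 Cliffs and Rounded Values

Fix an agent $i$. Cut $[m]$ into at most $\lceil1/\sigma\rceil$ intervals $(s,t]$ on each of which $w_i$ varies by at most $\sigma$. For each interval, choose $z\in\{s,\dots,t\}$ minimizing $D_i$. These points, together with $0$ and $m$, form $Z_i$. For $p\in(s,t]$, property (R1) gives $2D_i(p)\ge16\eta|p-z|-6\log m$. Hence
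$$\beta_i(p)\ge\eta\,d_i(p)\qquad\text{whenever }d_i(p)\ge\lambda.\tag{6}$$

Let $t_i$ be the number of goods worth at least $\sigma$ to $i$. Call the ranks greater than $t_i$ *tiny*. For $t\ge t_i$, property (R1) gives $D_i(t)\ge16\eta(m-t)-6\log m$. In particular $t_i\ge1$, since $D_i(0)=0$. Define
$$\beta_i^+(t)=\begin{cases}\max\{\beta_i(t),\eta(m-t)\}&\text{if }t_i\le t\le m-L,\\ \beta_i(t)&\text{otherwise.}\end{cases}$$
The preceding inequality shows that
$$\beta_i^+(t)=\beta_i(t)\qquad\text{for }t\le m-\log^2m.\tag{7}$$
Define $e_i^+$ by (2), with $\beta_i^+$ in place of $\beta_i$.

If $d_i(p)<2\lambda$, let $g_i(p)=p$. Otherwise let $u$ be the largest power of two not exceeding $\eta d_i(p)/8$. Then let $g_i(p)$ be the least multiple of $u$ that is at least $p+\eta d_i(p)/8$. We have $g_i(p)\le p+\eta d_i(p)/4\le m$. Each $u$ contributes $O(H/\eta)$ values, so $g_i$ takes $O(H^2\log m)$ values in total. Put $f_i=e_i\circ g_i$ and $f_i^+=e_i^+\circ g_i$.

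**Claim 5.1.** *If $p\le t+\beta_i(t)/4$, then $f_i(p)\ge w_i(t)$. The same holds for $\beta_i^+$ and $f_i^+$.*

*Proof.* Write $\beta$ for either bonus at $t$, and let $d=d_i(p)$. We need $g_i(p)\le t+\beta$. This is immediate if $d<2\lambda$ or $p\le t-d/2$. In the remaining cases $\beta\ge\eta d/2$: this follows from the hypothesis if $p\ge t+d/2$, and from (6) if $|p-t|<d/2$. Thus $g_i(p)\le t+\beta/4+\beta/2$. ∎

### 5.2 Computing the Plans

A plan of the *first kind* has at most $6L$ positions in long bundles, and is evaluated by $f_i$. A plan of the *second kind* has no long bundle, and is evaluated by $f_i^+$. The *value* of a plan is the value of its worst bundle.

**Lemma 5.2.** *Every agent $i$ has a plan of one of the two kinds with value at least $\mu_i$.*

*Proof.* Write a maximin partition of $i$ in terms of her ranks. If a bundle has at least $k_0$ non-tiny ranks, keep $k_0$ of them and discard everything else in it. Its value is still at least $k_0\sigma\ge Q\ge\mu_i$. Call a bundle *dusty* if it now has more than $k_1$ tiny ranks. Let $y$ be the total number of tiny ranks in dusty bundles.

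If $y\le2L$, keep all the bundles and regard ranks as positions. Claim 5.1 gives $f_i\ge w_i$, so no value is lost.

If $y>2L$, replace each dusty bundle by $k_0$ copies of rank $t_i$. Its value is again at least $\mu_i$, and at most $k_0y/k_1\le\eta y/8$ copies are added. List the ranks in all the bundles in increasing order, with multiplicity, and give them positions $1,2,\dots$. Suppose that an occurrence of rank $t$ receives position $p$.

- If $t<t_i$, then $p\le t$.
- If $t\ge t_i$ and $m-t<y/2$, then more than $y/2$ ranks in $[t]$ were removed. Again $p\le t$.
- Otherwise $m-t\ge y/2>L$, and $p\le t+\eta y/8\le t+\beta_i^+(t)/4$.

So all positions lie in $[m]$, and by Claim 5.1 every bundle has $f_i^+$-value at least $\mu_i$.

In both cases, distribute the unused positions so that each bundle receives at most $Q$ of them. Only the dusty bundles of the first case can be long. Since $k_0,Q\le k_1$, their total size is at most $3y\le6L$. ∎

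**Lemma 5.3.** *A best plan of each kind can be found in time $m^{O(H^2\log H)}$.*

*Proof.* Positions with the same image under $g_i$ are interchangeable. They form $d=O(H^2\log m)$ classes. For the first kind, enumerate the long bundles up to this equivalence. There are $(Ld)^{O(L)}=m^{o(1)}$ choices.

Represent a short bundle by the vector consisting of a $1$ and its $d$ class counts. We must write a given vector $x$ as a sum of such vectors, maximizing the least value. The theorem of Beck and Fiala (1981) states that vectors of $\ell_1$-norm at most $s$ can be signed so that their sum has $\ell_\infty$-norm at most $2s$. So any family of short bundles splits into two parts whose sums are within $H+1$ of half the total, in every coordinate.

Split an optimal family recursively. At level $a$, every part has a sum within $2H+2$ of $x/2^a$, which leaves at most $(4H+5)^{d+1}$ possibilities. At level $\lceil\log_2n\rceil$, every part has at most $2H+3$ bundles, so we can solve this level by enumeration. For each possible sum at an earlier level, try all pairs of sums from the next level and keep the best. This dynamic program recovers an optimal family within the stated time. ∎

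### 5.3 Proof of the Main Theorem

Say that $i$ *clashes* with $k\ne i$ if $D_{ik}(t)<16\eta(m-t)$ for some $t$ with $t_i\le t\le m-L$. Divide the agents by index into blocks of size $n_0=\lceil\exp((\log m)^{0.4})\rceil$, leaving out fewer than $n_0$ agents. A block is *clean* if there is no clash within it.

**Lemma 5.4.** *With probability at least $1-m^{-3}$, at least $0.9n$ agents lie in clean blocks.*

*Proof.* Here we do not condition on (R1) or (R2). Fix $i$, $k$ and $s=m-t$, and condition on the values of $k$. If $t\ge t_i$, then $D_{ik}(t)$ is at least the number of goods among the last $s$ of $k$ that are worth at least $\sigma$ to $i$. By (4) and (5), this number is below $16\eta s=\sigma^2s/8$ with probability at most $\exp(-\sigma^2s/4)$.

Summing over $s\ge L$ bounds the probability of a clash by $\exp(-(\log m)^{0.45})$. So each block is clean with probability $1-o(1)$. There are $m^{1-o(1)}$ independent blocks, and the lemma follows from Hoeffding's inequality. ∎

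*Proof of Theorem 1.1.* The conclusions of Lemmas 3.3 and 5.4 hold together with probability at least $1-m^{-2}$. Assume that they do.

For each agent $i$, compute a best plan of each kind and keep the better one. We refer to its kind as the kind of the agent. Let $\tau_i$ be the minimum of its value and $v_i(M)/n$. By Lemma 5.2, $\tau_i\ge\mu_i$. Give the agent the function $e_i$ or $e_i^+$, according to her kind.

We verify the hypotheses of Theorem 4.1. Condition (a) holds because $6L\le\log n$. Condition (b) follows from (R2). Condition (c) holds because $g_i(t)\ge t+r_i(t)$, as $H\ge8/\eta$ and $\log^2n\ge2\lambda$. For (d) there are two cases.

- If at least $n/2$ agents are of the first kind, they form a single committee. It has $q_G\le6L$, so it is large enough.
- Otherwise at least $0.4n$ agents of the second kind lie in clean blocks. In each clean block with at least $n_0/10$ such agents, let them form a committee. These committees cover at least $0.3n$ agents. They have $q_G\le H$, so they are large enough.

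We obtain a schedule and a committee $G$. Each slot has at most $q=\max\{H,q_G\}\le(\log m)/4$ entries. Label every entry $p$ with a rank $t\le p$ attaining its owner's effective value. If case (i) of Lemma 3.1 holds, each agent receives value at least $\tau_i\ge\mu_i$, and we are done.

Suppose that case (ii) holds. Let $b>0$ be the larger of the bonus of $i$ at $t$ and the bonus of $k$ at $s$, each taken according to the agent's kind. Since $z\le q$, inequality (3) holds. If these bonuses equal $\beta_i(t)$ and $\beta_k(s)$, we get the same contradiction as in Corollary 3.2.

Otherwise, by (7), one of the two agents is of the second kind and has a label above $m-\log^2m$. Since $p'\ge s$ and $p'>t-q$,
$$p\ge p'>m-\log^2m-q>m-3\log^2n.$$
So both agents belong to $G$. As $G$ contains an agent of the second kind, it lies in a clean block and $q=H$. The two agents do not clash, so the left side of (3) is again at least $4b$. Also $b\ge\min\{(\log m)/4,\eta L\}\ge H=q$. This contradicts (3).

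The running time is $m^{O(H^2\log H)}=m^{O(\sigma^{-11})}$. ∎

**Remark 1.** The conclusions of Lemmas 3.3 and 5.4 can be checked from the realized values in polynomial time. Whenever the check succeeds, it certifies that the output is an MMS allocation, however the instance was generated.

## 6 Two Limits of Smoothing

### 6.1 Smaller Noise

The first limit is a direct consequence of a known construction.

**Theorem 6.1.** *For infinitely many $n$, with $m=4n$, there are independent values in $[0,1]$, each of standard deviation $\Omega(1/\log m)$, for which an MMS allocation never exists.*

*Proof.* For infinitely many $n$, Feige and Grinberg (2026c, Section 2) construct an instance with $4n$ goods, positive integer values, and no MMS allocation. All agents have the same share $\mu=O(\log n)$. Each has a partition into $n$ bundles of four goods, all worth exactly $\mu$.

Subtract independent noise uniform on $[0,1/5]$ from every value. Each share remains at least $\mu-4/5$, while every allocation gives someone at most $\mu-1$. Finally, divide all values by $\mu$. ∎

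### 6.2 Relative Noise

Every instance with many agents has a $(1-o(1))$-approximate allocation. One might expect relative noise of constant size to close the remaining gap. It need not.

**Theorem 6.2.** *For every sufficiently large $n$, there is an additive instance with $n$ agents and the following property. If each value is independently multiplied by $1$ or $1-10^{-6}$, with equal probabilities, then with probability $1-o(1)$ no MMS allocation exists.*

The goods come in tiers of rapidly decreasing value. They come in many copies, so every agent can build the tight bundles of her partition from copies that the noise left unchanged. In any MMS allocation, two particular agents would have to agree at every tier. The use of exponentially many agent types, padded with large goods, follows Ezra and Garbuz (2026a).

*Proof.* Let $T=\lceil\log_6n\rceil$ and $c=10T$. Give the agents distinct words in $[6]^T$. Define $r_{T+1}=c$ and $r_\ell=5r_{\ell+1}+12c-2$ for $\ell=T,\dots,1$. Put $r=5r_1+4c+2$. Since $r=O(T5^T)$, we have $r\le n$.

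Let $\Lambda=10^7m$, where $m$ is the number of goods listed below. A good of tier $\ell$ with *offset* $o$ has value $\Lambda^{-\ell}(10^5+o)$. Every tier $\ell=0,\dots,T$ contains $6r_{\ell+1}$ goods of offset $0$ and $4r_{\ell+1}$ goods of offset $2$. The other goods are as follows.

- Tier $0$ has $c+1$ goods of each offset $1000$, $-1000-104/\Lambda$, $2000$, $-2000+96/\Lambda$. It also has $c$ goods of each offset $1002$, $-998$, $2002$, $-1998$.
- For each letter $y\in[6]$, tier $\ell\ge1$ has $c$ copies of each of four goods, with offsets
$$a_y:\ 1000y+\kappa,\qquad a'_y:\ -1000y+100+\kappa-104/\Lambda,$$
$$b_y:\ -1000y+\kappa,\qquad b'_y:\ 1000y-100+\kappa+96/\Lambda.$$
Here $\kappa=2$ for agents whose $\ell$-th letter is $y$, and $\kappa=1$ for all others.
- There are $n-r$ large goods of value $2\tau$, where $\tau=2\cdot10^5\sum_{\ell=0}^T\Lambda^{-\ell}-104\Lambda^{-T-1}$.

Tier $0$ has $2r$ goods, and tier $\ell\ge1$ has $2(r_\ell+2)$ goods.

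Consider a bundle without large goods, and let $x$ be the value of its goods from tiers $0,\dots,\ell$. Its *balance* after tier $\ell$ is $\Lambda^\ell(x-2\cdot10^5\sum_{j=0}^{\ell}\Lambda^{-j})$. By the choice of $\Lambda$, a bundle worth at least $\tau$ has balance at least $-0.1$ after every tier. Conversely, a balance of at least $1$ after any tier guarantees value $\tau$. Call a bundle *plain*, *low* or *high* if its balance is $0$, $-104/\Lambda$ or $96/\Lambda$, respectively.

*With high probability all shares are at least $\tau$.* For a given agent, a set of at least $c$ copies has no unchanged copy with probability at most $2^{-c}$. In a given tier, fewer than $2r_{\ell+1}$ goods of offset $0$ are unchanged with probability at most $\exp(-c/3)$, by Hoeffding's inequality. Since $n\le6^T$, with probability $1-o(1)$ none of these events occurs for any agent.

Each agent then makes singletons of the large goods and builds $r$ further bundles, tier by tier. From unchanged goods of tier $0$, she makes $r_1$ plain pairs, one low pair and one high pair. At tier $\ell\ge1$, let $y$ be her letter. She adds unchanged copies of $a_y,a'_y$ to the low bundle and of $b_y,b'_y$ to the high bundle. These remain low and high. She keeps $r_{\ell+1}$ bundles plain by adding two unchanged goods of offset $0$ to each.

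In every tier, the other goods form pairs whose offsets sum to at least $1.9$. For $\ell\ge1$, these pairs are $(0,2)$, $(a_y,b_y)$ and $(a'_y,b'_y)$, over all letters $y$. She adds one such pair to each remaining plain bundle, or to each empty bundle in tier $0$. Noise lowers the resulting balance by less than $0.3$, so these bundles are worth at least $\tau$. So are the plain, low and high bundles that remain after tier $T$.

*No allocation gives everyone $\tau$, even with the original values.* Suppose that one does. At least $r$ agents receive no large good, and each needs two goods of tier $0$. So exactly $r$ agents share this tier, two goods each.

Let the *coarse offset* of a good be its offset rounded to the nearest multiple of $100$. In each tier the coarse offsets sum to zero. Every pair in tier $0$ needs a nonnegative coarse sum, so all these sums are zero. At least $r_1$ of the $5r_1$ pairs with coarse offsets $(0,0)$ contain no good of offset $2$, and these are plain. Among the $2c+1$ pairs with coarse offsets $\pm1000$, one contains neither $1002$ nor $-998$, so it is low. Similarly, one pair is high. Fix the owners $i\ne k$ of these two pairs.

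Suppose that before tier $\ell\ge1$, agent $i$ is low, agent $k$ is high, and $r_\ell$ other agents are plain. Each needs two goods of tier $\ell$, so they use up the tier and get exactly two each. Their coarse sums must be at least $100$, $-100$ and $0$, respectively. Since the total is zero, equality holds throughout.

It follows that $i$ receives some pair $a_y,a'_y$ and $k$ receives some pair $b_{y'},b'_{y'}$. The plain agents use equally many copies of $a_y$ and $b_y$, so $y=y'$. The new balances of $i$ and $k$ are $2\kappa-4-104/\Lambda$ and $2\kappa-4+96/\Lambda$, each with her own $\kappa$. Both therefore need $\kappa=2$. So both have $\ell$-th letter $y$, and they remain low and high. As in tier $0$, at least $r_{\ell+1}$ agents remain plain.

By induction, $i$ and $k$ have the same word, a contradiction. The noise only lowers values, so the theorem follows. ∎

## 7 Conclusions

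For large additive instances with independent bounded values, the existence of exact MMS allocations does not depend on the goods being statistically alike. A slowly vanishing amount of independent noise suffices, and for fixed noise the allocation can be computed in polynomial time.

Several questions remain. The correct exponent in the noise threshold lies between $1/300$ and $1$. We do not know whether a running time of the form $f(\sigma)\,\mathrm{poly}(m)$ is possible. Theorem 6.2 uses noise with atoms, and the case of relative noise with bounded density is open. Finally, our treatment of nearly worthless items is specific to goods, so an analogous theorem for chores would need a different argument.
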